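\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\ep}{\epsilon}
\newcommand{\Mod}{\operatorname{Mod}}

\begin{document}

\title[Approximate minimal subfamilies]{Approximate minimal subfamilies and the basic algorithm for connecting modulus on simple unweighted graphs}
\author{Claude}
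\date{Autonomous unpublished manuscript}

\begin{abstract}
A minimal subfamily for $p$-modulus has at most $|E|$ elements. We determine how far this bound can be lowered when a relative error $\ep\le 1/2$ is allowed, for the paths joining two vertices of a simple, undirected, unweighted graph. For each $1<p<\infty$, the number of paths needed in the worst case on $n$ vertices has order $\min\{n^2,\,n^{2p/(p+1)}\ep^{-2(p-1)/(p+1)}\}$. The same exponent of $n$ governs the basic algorithm for modulus at a fixed tolerance. No way of selecting paths beats it, and the best selection attains it, up to a constant factor if $p\ge2$ and up to $n^{o(1)}$ if $p<2$.
\end{abstract}

\maketitle

\section{Introduction}

To understand how something spreads between two nodes of a network, one wants to know how well the nodes are connected and which routes are responsible. The $p$-modulus addresses both questions. Its value measures the connection, and equals the effective conductance when $p=2$. Its dual variables single out the paths that matter. A list of such paths is most useful when it is short.

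Albin and Poggi-Corradini \cite{apc} call a subfamily \emph{minimal} if it has the modulus of the whole family and no proper subfamily does. They show that minimal subfamilies have at most $|E|$ elements. They also discuss the basic algorithm of \cite{adgp}, which collects paths one at a time until a prescribed tolerance is met.

This paper asks how many paths such a tolerance can save. On weighted graphs the saving may be negligible (Example~\ref{ex:weights}). On unweighted simple graphs we find the answer up to a constant factor. For instance, capturing half of the effective conductance in a graph with $n$ vertices can require on the order of $n^{4/3}$ paths, and that many always suffice.

\subsection{Connecting modulus}

Outside Section~\ref{sec:examples}, $G=(V,E)$ is a connected, simple, undirected, unweighted graph with $n$ vertices and $m$ edges, and $\Ga$ is the family of simple paths between two distinct vertices $s$ and $t$. We fix $1<p<\infty$ and put $q=p/(p-1)$. The letters $c$ and $C$ denote positive constants that depend only on $p$, unless stated otherwise.

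A path $\ga$ has $|\ga|$ edges. Given $\rho\in\R_{\ge0}^E$, its length is $\ell_\rho(\ga)=\sum_{e\in\ga}\rho(e)$. For $\Ga'\subset\Ga$,
\[
\Mod_p(\Ga'):=\min\Big\{\sum_{e\in E}\rho(e)^p:\ \ell_\rho(\ga)\ge1\text{ for all }\ga\in\Ga'\Big\},
\]
and the unique minimizer is the \emph{extremal density} of $\Ga'$.

A \emph{weighting} is a vector $\la\in\R_{\ge0}^\Ga$. Its \emph{mass} is $|\la|=\sum_\ga\la(\ga)$, and its \emph{usage} of an edge is $U_\la(e)=\sum_{\ga\ni e}\la(\ga)$. A weighting of mass one is a probability mass function (pmf). We use Lagrangian duality in the following form, where the dual variables of \cite{apc} have been divided by $p$.

\begin{fact}[{\cite[Sections 2.3, 3 and 5]{apc}}]\label{fact:dual}
Let $\Ga'\subset\Ga$.
\begin{itemize}
\item[(a)] If $\Ga'\ne\varnothing$, then $R(\Ga'):=\Mod_p(\Ga')^{1-q}$ is the minimum of $\sum_eU_\mu(e)^q$ over all pmfs $\mu$ supported in $\Ga'$.
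\item[(b)] Over weightings supported in $\Ga'$, the function
\[
D(\la):=\sum_eU_\la(e)^q-q|\la|
\]
has minimum $-(q-1)\Mod_p(\Ga')$. If $\la$ is a minimizer, then $\rho=U_\la^{q-1}$ is the extremal density of $\Ga'$, $\ell_\rho=1$ on the support of $\la$, and $|\la|=\Mod_p(\Ga')$.
\end{itemize}
\end{fact}

Write $R=R(\Ga)$. For $p=2$ this is the effective resistance, and also the least expected overlap of two independent, identically distributed random paths. Testing with the indicator of the edges at $s$, and with a pmf on one path, gives
\begin{equation}\label{eq:range}
n^{1-q}\le R\le\min\{n,m\}.
\end{equation}

The \emph{basic algorithm} with tolerance $\ep$ starts from $\Ga'=\varnothing$ and $\rho\equiv0$. It stops as soon as $\ell_\rho(\ga)\ge1-\ep$ for all $\ga\in\Ga$. Until then, each iteration adds to $\Ga'$ some path with $\ell_\rho(\ga)<1$ and replaces $\rho$ by the extremal density of $\Ga'$.

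\begin{definition}
For $0<\ep<1$, let $N_\ep$ be the least size of a subfamily $\Ga'$ with $\Mod_p(\Ga')\ge(1-\ep)\Mod_p(\Ga)$. Let $T_\ep$ be the least number of iterations in a run of the basic algorithm with tolerance $\ep$, over all ways of selecting the paths.
\end{definition}

\begin{example}[The exponent $4/3$]
Take layers of sizes $1,h^3,h^2,\dots,h^2,h^3,1$, with $h+1$ layers of size $h^2$, and join consecutive layers completely. Let $s$ and $t$ be the two ends. There are about $3h^3$ vertices, and the effective resistance is $3h^{-3}+2h^{-5}\le5h^{-3}$. A single path has $2$-modulus at most $1/h$. Since modulus is subadditive, $N_{1/2}\ge h^4/10$ when $p=2$.
\end{example}

\subsection{Connection to earlier results}

Theorem 3.5 of \cite{apc} gives $N_\ep\le m$. At the endpoint $p=1$, Menger's theorem shows that fewer than $n$ paths carry the whole modulus. Flows on a limited number of paths have also been studied for the maximum flow objective \cite{bks}.

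The general tool for sparse convex combinations is Maurey's sampling argument \cite{pisier}, which is sharp for general polytopes \cite{mlvw} and has a greedy counterpart \cite{clarkson}. For $p=2$, sampling $k$ paths from an optimal pmf increases the expected overlap by at most $\bE|\ga|/k$. With the Cauchy--Schwarz bound $\bE|\ga|\le\sqrt{mR}$, this gives $N_\ep=O(n^{3/2}/\ep)$. With Corollary~\ref{cor:mass} below it gives $O(n^{4/3}/\ep)$, which still has the wrong dependence on $\ep$. Moreover, sampling does not control $T_\ep$: a subfamily can have almost all of the modulus while its extremal density gives some path length zero.

We borrow two ideas from the theory of flows. First, acyclic flows in simple graphs are sparse. This is due to Karger and Levine \cite{kl} and is related to the estimates of Even and Tarjan \cite{et}. Second, path weights that are powers of two lead to short flow decompositions; see \cite{caceres,mumey}.

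\subsection{Main results}

The answer is expressed through the function
\begin{equation}\label{eq:B}
B(n,m,x):=\min\left\{m,\ \Big(\frac mx\Big)^{\frac{p-1}{p}},\ \Big(\frac nx\Big)^{\frac{2(p-1)}{p+1}}\right\}.
\end{equation}
The two exponents equal $1/q$ and $1/(q-\frac12)$. For simple, undirected, unweighted graphs we prove the following.
\begin{itemize}
\item We construct graphs with $N_\ep\ge c(1-\ep)B(n,m,\ep R)$, for all possible orders of magnitude of $n$, $m$ and $R$ (Theorem~\ref{thm:lower}).
\item Every graph satisfies $N_\ep\le CB(n,m,\ep R)$ (Theorem~\ref{thm:upper}). The worst case on $n$ vertices follows (Corollary~\ref{cor:worst}).
\item For fixed $\ep$, the largest value of $T_\ep$ on $n$ vertices has order $n^{2p/(p+1)}$ if $p\ge2$, and is $n^{2p/(p+1)+o(1)}$ if $p<2$ (Theorem~\ref{thm:alg}).
\end{itemize}
Section~\ref{sec:examples} shows that the upper bound on $N_\ep$ extends to directed graphs if and only if $p\ge2$.

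\section{Flows in simple graphs}\label{sec:flows}

Fix a reference orientation of the edges. A \emph{flow of value $v$} is a vector $g\in\R^E$ with net outflow $v$ at $s$, $-v$ at $t$, and $0$ elsewhere. Call a weighting \emph{acyclic} if the vertices can be numbered $1,\dots,n$ so that the numbers increase along every path in its support.

We need two standard facts \cite{schrijver}. The first is obtained by cancelling directed cycles and then removing paths. The second follows from total unimodularity of the incidence matrix.

\begin{fact}\label{fact:decomp}
If $g$ is a flow of value $v\ge0$, there is an acyclic weighting $\la$ with $|\la|=v$ and $U_\la(e)\le|g(e)|$ for all $e$. If $g\in(\delta\Z)^E$, then $\la$ can be chosen with at most $v/\delta$ paths in its support.
\end{fact}

In particular, every weighting can be replaced by an acyclic one with the same mass and no larger usage on any edge. So $R$ is attained by an acyclic pmf.

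\begin{fact}\label{fact:round}
Let $g$ be a flow whose value lies in $\delta\Z$. There is a random flow $F$ of the same value such that $\bE F=g$ and each $F(e)$ is $g(e)$ rounded up or down to $\delta\Z$.
\end{fact}

Simplicity of the graph enters only through the next lemma, a fractional version of the bound in \cite{kl}.

\begin{lemma}\label{lem:sparse}
If $\mu$ is an acyclic pmf and $k>0$, then
\[
\sum_e\min\{1,kU_\mu(e)\}\le\min\{m,2n\sqrt k\}.
\]
\end{lemma}

\begin{proof}
The bound $m$ is clear. Number the vertices as in the definition, and let $d(e)\ge1$ be the difference between the numbers of the ends of $e$. Along each path in the support, $d$ sums to at most $n$. Hence $\sum_eU_\mu(e)d(e)\le n$, and the edges with $d(e)>\sqrt k$ contribute at most $n\sqrt k$. Since $G$ is simple, there are at most $n\sqrt k$ other edges.
\end{proof}

It follows that long paths cannot carry much acyclic mass. Define
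\[
\Phi(h):=\min\{mh^{-p},\,n^2h^{-p-1}\},\qquad h>0.
\]

\begin{corollary}\label{cor:mass}
Let $\la$ be acyclic, with mass $v>0$ and $\sum_eU_\la(e)^q\le v$. Let $\bar h=v^{-1}\sum_\ga\la(\ga)|\ga|$. Then $v\le C\Phi(\bar h)$.
\end{corollary}

\begin{proof}
H\"older's inequality gives $v\bar h=\sum_eU_\la(e)\le m^{1/p}v^{1/q}$, so $v\le m\bar h^{-p}$. Next, every $u\ge0$ satisfies $u\le k^{-1}\min\{1,ku\}+k^{q-1}u^q$. Apply this to $u=U_\la(e)/v$ and sum over $e$. By Lemma~\ref{lem:sparse},
\[
\bar h\le2n/\sqrt k+(k/v)^{q-1}.
\]
Taking $k=(4n/\bar h)^2$ yields $v\le k(2/\bar h)^{p-1}=2^{p+3}n^2\bar h^{-p-1}$.
\end{proof}

\section{Approximate minimal subfamilies}\label{sec:size}

\subsection{The lower bound}

In the next statement, $n$, $m$ and $r$ are parameters. Their ranges match \eqref{eq:range}.

\begin{theorem}\label{thm:lower}
Let $2\le n\le m\le n^2$, $n^{1-q}\le r\le n$ and $0<\ep<1$. There is a simple, undirected, unweighted graph with at most $14n$ vertices and $33m$ edges for which $2^{-q}r\le R\le7r$ and
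\[
N_\ep\ge c(1-\ep)B(n,m,\ep r).
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $x=\ep r$, $k=B(n,m,x)$ and $h=\lceil xk^{q-1}\rceil$. Since $n/x\ge1$ and $n\ge r^{1-p}$, we have
\[
k\ge\min\{n,(n/x)^{1/q}\}\ge\max\{1,r^{1-p}\}.
\]
Together with \eqref{eq:B}, this gives
\begin{equation}\label{eq:params}
x\le hk^{1-q}\le2r,\qquad hk\le2m,\qquad h\sqrt k\le2n.
\end{equation}
Let $a$ and $w$ be the least numbers in $\{1,2,4,\dots\}$ with $a\ge r^{1-p}$ and $w\ge\sqrt k$. Then $a\le2n$ and $w\le2\sqrt k$. Take layers of sizes
\[
\underbrace{1,\dots,1}_{\lfloor r\rfloor+1},\ a,\ \underbrace{w,\dots,w}_{h+1},\ a,\ 1,
\]
the first being $\{s\}$ and the last $\{t\}$. Call the edges between two consecutive layers a \emph{block}. The $h$ blocks among the $h+1$ middle layers are complete bipartite graphs. Every other block is a disjoint union of equal stars, centered in the smaller layer and covering both layers. By \eqref{eq:params}, there are at most $6n+2hw\le14n$ vertices and $9n+3hw^2\le33m$ edges.

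Every path meets every block. So, for any pmf $\mu$, a block with $b$ edges contributes at least $b^{1-q}$ to $\sum_eU_\mu(e)^q$. Equality holds in all blocks for the random path that always moves to a uniform neighbor in the next layer. Therefore
\[
R=\lfloor r\rfloor+2a^{1-q}+2\max\{a,w\}^{1-q}+hw^{2(1-q)},
\]
which lies between $2^{-q}r$ and $7r$.

If $\mu$ is supported on $j$ paths, each block also contributes at least $\sum_\ga\mu(\ga)^q\ge j^{1-q}$. Using this for the $h$ middle blocks, we see that every subfamily $\Ga'$ of size $j$ satisfies
\[
R(\Ga')\ge R+hj^{1-q}-hk^{1-q}.
\]
Suppose that $\Mod_p(\Ga')\ge(1-\ep)\Mod_p(\Ga)$. Then
\[
R(\Ga')-R\le\big((1-\ep)^{1-q}-1\big)R\le q\ep(1-\ep)^{1-q}R\le7q(1-\ep)^{1-q}hk^{1-q},
\]
by \eqref{eq:params}. Hence $j^{1-q}\le(1+7q)\big((1-\ep)k\big)^{1-q}$, as required.
\end{proof}

\subsection{The upper bound}

\begin{theorem}\label{thm:upper}
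For every simple, undirected, unweighted graph and every $0<\ep<1$,
\[
N_\ep\le CB(n,m,\ep R).
\]
\end{theorem}

Rounding an optimal flow to multiples of $1/k$ produces $k$ paths. When $p<2$, however, an error of $1/k$ on a heavily used edge is too expensive. We therefore correct the error repeatedly, with fewer and fewer paths of smaller and smaller weight. These paths may cross lightly used edges against the flow.

\begin{proposition}\label{prop:round}
For every integer $k\ge1$ there is a subfamily $\Ga'$ of at most $3k$ paths with
\[
R(\Ga')\le R+Ck^{-q}\min\{m,2n\sqrt k\}.
\]
\end{proposition}

\begin{proof}
Let $\mu$ be an acyclic pmf attaining $R$. Orient the edges in increasing order, so that $f=U_\mu$ is a flow of value one with $0\le f\le1$. For $1\le j\le k$, set
\[
k_j=\lceil k/j^2\rceil,\qquad\delta_j=2^{-j}\delta,\qquad a_j=\sum_{i\le j}k_i\delta_i,
\]
where $\delta$ is chosen so that $a_k=1$. Then $\delta\le2/k$ and $a_j\in\delta_j\Z$. Let $F_j$ be the random rounding of $a_jf$ to $\delta_j\Z$ given by Fact~\ref{fact:round}, and put $F_0=0$ and $a_0=0$.

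The flow $g_j=F_j-F_{j-1}$ has entries in $\delta_j\Z$ and value $k_j\delta_j$. Apply Fact~\ref{fact:decomp} to each $g_j$ and add the resulting weightings. This gives a pmf on at most $\sum_jk_j\le3k$ paths, whose usage of $e$ is at most
\[
Z(e):=\sum_{j=1}^k|g_j(e)|.
\]
We claim that, for every edge $e$,
\begin{equation}\label{eq:edge}
\bE\big[Z(e)^q\big]\le f(e)^q+Ck^{-q}\min\{1,kf(e)\}.
\end{equation}
Summing over $e$ and using Lemma~\ref{lem:sparse} then proves the proposition. Fix $e$, drop it from the notation, and put $x=kf$.

\emph{Suppose $x\ge1$}, and let $y=\sqrt{x/3}\le k$. Since $|F_j-a_jf|\le\delta_j$,
\[
g_j\ge k_j\delta_jf-3\delta_j\ge\delta_j(x/j^2-3).
\]
So the negative part $g_j^-$ is at most $3\delta_j$, and it vanishes for $j\le y$. Therefore
\[
Z=F_k+2\sum_jg_j^-\le f+\delta_k+6\sum_{j>y}\delta_j\le f+\frac{26}{k}\,2^{-y}.
\]
The right side is at most $27f$. By the mean value theorem,
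\[
Z^q-f^q\le Ck^{-q}x^{q-1}2^{-\sqrt{x/3}}\le Ck^{-q}.
\]

\emph{Suppose $x<1$}, and let $X_j=|F_j-a_jf|$. Then $Z\le f+2\sum_jX_j$. Also $X_j\le\delta_j$, and $\bE X_j\le2f$ because $F_j\ge0$. Hence $\bE[X_j^q]\le2f\delta_j^{q-1}$. Minkowski's inequality and $f<1/k$ give
\[
\big(\bE[Z^q]\big)^{1/q}\le f+2\sum_j\big(2f\delta_j^{q-1}\big)^{1/q}\le C\big(fk^{1-q}\big)^{1/q}.
\]
Thus $\bE[Z^q]\le Ck^{-q}x$, and \eqref{eq:edge} is proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We already know that $N_\ep\le m$. Let $b$ be the smaller of the other two terms in $B(n,m,\ep R)$. By \eqref{eq:range}, $b\ge1$. For $k=\lceil Cb\rceil$ with $C$ large enough, Proposition~\ref{prop:round} gives
\[
R(\Ga')\le\big(1+(q-1)\ep\big)R\le(1-\ep)^{1-q}R.
\]
Hence $\Mod_p(\Ga')\ge(1-\ep)\Mod_p(\Ga)$ and $N_\ep\le3k$.
\end{proof}

\subsection{The worst case}

\begin{corollary}\label{cor:worst}
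Let $n\ge2$ and $0<\ep\le1/2$. Up to factors depending only on $p$, the largest value of $N_\ep$ over simple, undirected, unweighted graphs with at most $n$ vertices is
\[
\min\left\{n^2,\ n^{\frac{2p}{p+1}}\,\ep^{-\frac{2(p-1)}{p+1}}\right\}.
\]
\end{corollary}

\begin{proof}
When $m=n^2$, the middle term of \eqref{eq:B} is redundant, because $k\le n^2$ and $k^{q-1/2}\le n/x$ imply $k^q\le n^2/x$. So the displayed quantity equals $B(n,n^2,\ep n^{1-q})$. The upper bound follows from Theorem~\ref{thm:upper} and \eqref{eq:range}. For the lower bound we may assume $n\ge28$, since $N_\ep\ge1$. Apply Theorem~\ref{thm:lower} with parameters $n_1=\lfloor n/14\rfloor$, $n_1^2$ and $n_1^{1-q}$.
\end{proof}

\begin{remark}
Keeping $m$ as a parameter in the same argument shows that the bound $|E|$ of \cite{apc} has the right worst-case order precisely when $\ep=O\big((n/m)^{1/(p-1)}\big)$. For $p=2$, $n\le m\le n^2$ and $\ep\le1/2$, the worst case has order
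\[
\min\left\{m,\ \sqrt{mn/\ep},\ (n^2/\ep)^{2/3}\right\}.
\]
\end{remark}

\section{The basic algorithm}\label{sec:alg}

The stopping test concerns every path, including long ones that contribute almost nothing to the modulus. Even so, for a fixed tolerance it does not change the exponent.

\begin{theorem}\label{thm:alg}
Let $0<\ep<1$, and consider simple, undirected, unweighted graphs.
\begin{itemize}
\item[(i)] For $n,m,r$ as in Theorem~\ref{thm:lower}, some graph satisfying the bounds there on its size and on $R$ has $T_\ep\ge c(1-\ep)^pB(n,m,\ep r)$.
\item[(ii)] If $p\ge2$, every graph has $T_\ep\le C\ep^{1-p}B(n,m,R)$.
\item[(iii)] If $p<2$ and $\kappa>0$, every graph has $T_\ep\le C'n^\kappa B(n,m,R)$, where $C'$ depends only on $p$, $\ep$ and $\kappa$.
\end{itemize}
In particular, for fixed $\ep$, the largest value of $T_\ep$ on at most $n$ vertices has order $n^{2p/(p+1)}$ if $p\ge2$, and equals $n^{2p/(p+1)+o(1)}$ if $p<2$.
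\end{theorem}

For the upper bounds, write $M=\Mod_p(\Ga)$ and $B=B(n,m,R)$, and define $h_0$ by $\Phi(h_0)=M$. Explicitly,
\[
h_0=\min\big\{(m/M)^{1/p},\,(n^2/M)^{1/(p+1)}\big\}.
\]
Since $M=R^{1-p}$ and $M\le m\le n^2$, we have $h_0\ge1$ and
\begin{equation}\label{eq:h0}
Mh_0^{p-1}=B,\qquad\Phi(zh_0)\le z^{-p}M\quad\text{for }z\ge1.
\end{equation}

\subsection{Adding and removing one path}

\begin{lemma}\label{lem:one}
Let $\la$ be a weighting, let $\rho=U_\la^{q-1}$, and let $\ga\in\Ga$ have $h$ edges.
\begin{itemize}
\item[(a)] Suppose $\ell_\rho(\ga)=1-d$ with $d>0$. A suitable increase of $\la(\ga)$ lowers $D$ by at least $(q-1)d^ph^{1-p}$ if $p\ge2$, and by at least $\frac p4d^2h^{1-p}$ if $p<2$.
\item[(b)] Setting $\la(\ga)$ to zero raises $D$ by at most $q\la(\ga)$. If $p\ge2$ and $\ell_\rho(\ga)=1$, it raises $D$ by at most $(q-1)h\la(\ga)^q$.
\end{itemize}
\end{lemma}

\begin{proof}
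The first bound in (b) is clear. Let $p\ge2$. Since $u^{q-1}$ is concave, the left sides below are nonincreasing in $u$. Evaluating them at $u=0$ and $u=x$, respectively, gives
\begin{align}
(u+x)^q-u^q-qu^{q-1}x&\le x^q&&(u,x\ge0),\label{eq:up}\\
(u-x)^q-u^q+qu^{q-1}x&\le(q-1)x^q&&(u\ge x\ge0).\label{eq:down}
\end{align}
Summing \eqref{eq:down} along $\ga$ proves the second bound in (b). By \eqref{eq:up}, adding $x$ to $\la(\ga)$ changes $D$ by at most $-qdx+hx^q$. The choice $x=(d/h)^{p-1}$ proves (a) in this case.

Let $p<2$, and add $x=\frac12(p-1)dh^{1-p}$ to $\la(\ga)$. Minkowski's inequality with exponent $q-1$ gives
\[
\Big(\sum_{e\in\ga}(U_\la(e)+x)^{q-1}\Big)^{p-1}\le(1-d)^{p-1}+xh^{p-1}\le(1-d/2)^{p-1}.
\]
So the derivative of $D$ with respect to $\la(\ga)$ is at most $-qd/2$ throughout the increase. Thus $D$ drops by at least $qdx/2=\frac p4d^2h^{1-p}$.
\end{proof}

\subsection{A penalized dual problem}

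We charge a price $P(h)>0$, chosen later, for each path with $h$ edges that receives positive weight. Let $\la$ minimize
\begin{equation}\label{eq:penalty}
D(\la)+\sum_{\ga:\,\la(\ga)>0}P(|\ga|)
\end{equation}
over all weightings. A minimizer exists because this function is lower semicontinuous and coercive. Let $S$ be its support and put $\rho=U_\la^{q-1}$. Then $\la$ minimizes $D$ among weightings supported in $S$. By Fact~\ref{fact:dual}, $\rho$ is the extremal density of $S$, $\ell_\rho=1$ on $S$, and $|\la|\le M$.

Lemma~\ref{lem:one} will supply positive functions $\alpha$ and $\beta$, with $\beta$ nondecreasing, such that
\begin{equation}\label{eq:ab}
\ell_\rho(\ga)\ge1-\alpha(|\ga|)\quad(\ga\in\Ga),\qquad
\la(\ga)\ge\left(\frac{\beta(|\ga|)}{|\ga|}\right)^{p-1}\quad(\ga\in S).
\end{equation}
To bound $|S|$, it then suffices to bound the mass
\[
v(H):=\sum_{|\ga|\ge H}\la(\ga).
\]
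Corollary~\ref{cor:mass} does not apply directly, because $\la$ need not be acyclic. The next lemma shows that cancelling cycles cannot shorten the long paths too much.

\begin{lemma}\label{lem:key}
Assume \eqref{eq:ab}, and let $H\ge1$ satisfy $v(H)>0$. There is a pmf $\nu$ on $\Ga$ such that, with $\bar h=\bE_\nu|\ga|$,
\[
v(H)\le C\Phi(\bar h)\qquad\text{and}\qquad\bE_\nu\,\alpha(|\ga|)\ge\beta(H)\left(1-\bar h/H\right).
\]
\end{lemma}

\begin{proof}
Let $v=v(H)$, and let $W$ be the usage of the restriction of $\la$ to paths with at least $H$ edges. These paths have $\rho$-length one whenever they have positive weight, so $\sum_eW(e)\rho(e)=v$. By Fact~\ref{fact:decomp}, there is an acyclic pmf $\nu$ with $W':=vU_\nu\le W$. Then
\[
\sum_eW'(e)^q\le\sum_eW(e)\rho(e)=v,
\]
and Corollary~\ref{cor:mass} gives the first inequality.

Where $W(e)>0$, put $\tau(e)=W'(e)/W(e)\in[0,1]$. Let $\ga\in S$ have at least $H$ edges. Each of its edges satisfies $\rho(e)\ge\la(\ga)^{q-1}\ge\beta(H)/|\ga|$. Hence
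\[
\sum_{e\in\ga}\rho(e)(1-\tau(e))\ge\beta(H)\Big(1-\frac1H\sum_{e\in\ga}\tau(e)\Big).
\]
Multiply by $\la(\ga)$ and sum over these paths. Since $\sum_eW'(e)=v\bar h$, we get
\[
v-\sum_eW'(e)\rho(e)\ge v\beta(H)\left(1-\bar h/H\right).
\]
The left side equals $v\,\bE_\nu[1-\ell_\rho(\ga)]$, which is at most $v\,\bE_\nu\alpha(|\ga|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
For (i), note that $\rho/(1-\ep)$ gives every path length at least one when the algorithm stops. So $\Mod_p(\Ga')\ge(1-\ep)^p\Mod_p(\Ga)$, and $T_\ep\ge N_{\ep'}$ with $\ep'=1-(1-\ep)^p\le p\ep$. Apply Theorem~\ref{thm:lower} with $\ep'$.

For (ii) and (iii), we will arrange \eqref{eq:ab} with $\alpha\le\ep$. This implies $T_\ep\le|S|$. Indeed, run the algorithm selecting only paths from $S$. Once no path of $S$ has length below one, the current density is the extremal density of $S$, and it passes the stopping test. It remains to choose $P$ and count $S$.

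\smallskip
To prove (ii), take
\[
\alpha(h)=\beta(h)=\ep\Big(1-\tfrac12(1+h/h_0)^{-1/p}\Big),\qquad P(h)=(q-1)\alpha(h)^ph^{1-p}.
\]
The function $\alpha$ is increasing and concave, with values in $[\ep/2,\ep]$. Neither increasing a weight nor deleting a path can lower \eqref{eq:penalty}. So Lemma~\ref{lem:one}(a) gives the first inequality in \eqref{eq:ab}, and the second bound in Lemma~\ref{lem:one}(b) gives the other.

Let $H=Yh_0$ with $Y\ge1$ and $v(H)>0$, and write $\bar h=yh_0$ in Lemma~\ref{lem:key}. By Jensen's inequality, $\alpha(\bar h)\ge\alpha(H)-\ep\bar h/H$. Equivalently,
\begin{equation}\label{eq:yY}
(1+y)^{-1/p}-(1+Y)^{-1/p}\le2y/Y.
\end{equation}
We claim that $y\ge cY^{p/(p+1)}$. This is clear if $y>Y/3$. Otherwise $1+y\le\frac23(1+Y)$, so \eqref{eq:yY} gives $y(1+y)^{1/p}\ge cY$. The claim follows by treating $y\le1$ and $y>1$ separately. Lemma~\ref{lem:key} and \eqref{eq:h0} now yield
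\[
v(Yh_0)\le CY^{-p^2/(p+1)}M.
\]
By \eqref{eq:ab}, the number of paths in $S$ with $Yh_0\le|\ga|<2Yh_0$ is at most
\[
v(Yh_0)\,(4Yh_0/\ep)^{p-1}\le C\ep^{1-p}B\,Y^{-1/(p+1)}.
\]
Sum over $Y=1,2,4,\dots$. The number of paths in $S$ with $|\ga|<h_0$ is at most $M(2h_0/\ep)^{p-1}$. Altogether $|S|\le C\ep^{1-p}B$.

\smallskip
To prove (iii), fix an integer $J\ge1/\kappa$ and put $L=n^{1/J}$. Let
\[
\omega(b)=2(p-1)^{-1/2}\,b^{(p-1)/2}.
\]
Working downward from $J-1$, choose $0<\beta_0\le\dots\le\beta_{J-1}\le1$ with
\[
\omega(\beta_{J-1})\le\ep,\qquad\omega(\beta_{j-1})\le\beta_j/4\quad(1\le j<J).
\]
These numbers depend only on $p$, $\ep$ and $J$. Set $\beta(h)=\beta_j$ for $L^j\le h<L^{j+1}$, and take
\[
\alpha(h)=\omega(\beta(h)),\qquad P(h)=q\big(\beta(h)/h\big)^{p-1}.
\]
Then $\alpha\le\ep$. Lemma~\ref{lem:one}(a) and the first bound in Lemma~\ref{lem:one}(b) give \eqref{eq:ab}.

Let $H=L^j$ with $1\le j<J$ and $v(H)>0$. In Lemma~\ref{lem:key}, Markov's inequality gives $\bE_\nu\alpha(|\ga|)\le\beta_j/4+\bar h/H$. Hence $\bar h\ge\frac38\beta_jH$, and so $v(H)\le C'\Phi(H)$. This also holds for $j=0$, since $v(1)\le M\le\Phi(1)$. By \eqref{eq:ab} and \eqref{eq:h0}, the number of paths in $S$ with $H\le|\ga|<LH$ is at most
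\[
v(H)(LH/\beta_0)^{p-1}\le C'L^{p-1}H^{p-1}\min\{M,\Phi(H)\}\le C'L^{p-1}B.
\]
There are $J$ such ranges and $L^{p-1}\le n^\kappa$, which proves (iii).

The last assertion follows from (i)--(iii) as in Corollary~\ref{cor:worst}.
\end{proof}

\begin{remark}
Parts (ii) and (iii) show that a short run exists. They do not give an efficient way to find it, and they do not bound the run that always selects a $\rho$-shortest path. We have not determined the sharp dependence of $T_\ep$ on $\ep$, or whether the factor $n^\kappa$ is needed.
\end{remark}

\subsection{An explicit selection rule}

If only the value of the modulus is wanted, a standard greedy argument (compare \cite{clarkson}) attains the optimal worst-case order for fixed $\ep$ and every $p$. Put $\bar p=\max\{p,2\}$.

\begin{proposition}
Run the basic algorithm with tolerance zero. Among the paths with $\ell_\rho(\ga)<1$, always select one that maximizes $(1-\ell_\rho(\ga))^{\bar p}\,|\ga|^{1-p}$. For each $0<\ep<1$, we have $\Mod_p(\Ga')\ge(1-\ep)M$ after at most $C\ep^{1-p-\bar p}B$ iterations.
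\end{proposition}

Such a path can be found with the Bellman--Ford algorithm, which gives a $\rho$-shortest path with at most $h$ edges for every $h$.

\begin{proof}
Let $\mu$ be an acyclic pmf attaining $R$, and let $\bar h=\bE_\mu|\ga|$. Corollary~\ref{cor:mass} applies to $M\mu$, so \eqref{eq:h0} gives $\bar h\le Ch_0$. While $\Mod_p(\Ga')<(1-\ep)M$, H\"older's inequality gives
\[
\bE_\mu\ell_\rho(\ga)\le\big(\Mod_p(\Ga')/M\big)^{1/p}\le1-\ep/p.
\]
So some path satisfies $\ell_\rho(\ga)+\ep|\ga|/(2p\bar h)\le1-\ep/(2p)$. This path has $1-\ell_\rho(\ga)\ge\ep/(2p)$ and $|\ga|\le Ch_0/\ep$. By Lemma~\ref{lem:one}(a) and Fact~\ref{fact:dual}(b), the selected path raises the modulus by at least $c\ep^{\bar p+p-1}h_0^{1-p}$. The modulus never exceeds $M$, and $Mh_0^{p-1}=B$.
\end{proof}

\section{Examples with weights and directions}\label{sec:examples}

The theory in \cite{apc} allows weighted and directed graphs. We finish by showing what happens to Theorem~\ref{thm:upper} in these settings.

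\begin{example}[A weighted example]\label{ex:weights}
With weights $\sigma$, the energy is $\sum_e\sigma(e)\rho(e)^p$. Take $K_{w,w}$ with unit weights. Join $s$ to all of one side and $t$ to all of the other, using edges of weight $A$. A single path has modulus at most one, while $\Mod_p(\Ga)\to w^2$ as $A\to\infty$. By subadditivity, $N_\ep\ge(1-\ep)w^2-1$ for large $A$. Since $|E|=w^2+2w$, a tolerance $\ep$ saves asymptotically at most a fraction $\ep$ of the bound $|E|$.
\end{example}

\begin{proposition}
The bound $N_\ep\le CB(n,m,\ep R)$ holds for all unweighted directed graphs without parallel arcs, and all $0<\ep<1$, if and only if $p\ge2$.
\end{proposition}

\begin{proof}
Let $p\ge2$. Cycle cancelling and Lemma~\ref{lem:sparse} are unchanged for directed graphs. Round an optimal acyclic flow $f$ once, to $k^{-1}\Z$. The result $F$ is nonnegative, so it decomposes into at most $k$ directed paths. On a given arc write $f=u+\theta/k$, with $u\in k^{-1}\Z$ and $0\le\theta<1$. By \eqref{eq:up} and convexity,
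\[
\bE[F^q]\le u^q+\theta\big(qu^{q-1}/k+k^{-q}\big)\le f^q+k^{-q}\min\{1,kf\}.
\]
This replaces \eqref{eq:edge}, and the proof of Theorem~\ref{thm:upper} goes through.

Let $p<2$ and $K\ge2$. Take vertices $u_i,l_i$ for $0\le i\le K$, with $u_0=l_0=s$ and $u_K=l_K=t$. For $1\le i\le K$, add an \emph{upper} directed path of $K$ arcs from $u_{i-1}$ to $u_i$, and a \emph{lower} one of $K+i$ arcs from $l_{i-1}$ to $l_i$. For $1\le i<K$, add a rung $l_i\to u_i$. Each path from $s$ to $t$ changes level at most once, and only upward.

Given a pmf $\mu$, let $y_i$ be the probability of using the $i$th upper path. The possible sequences $(y_i)$ are exactly the nondecreasing ones in $[0,1]$. The rungs contribute at most one to $\sum_eU_\mu(e)^q$. The other arcs contribute $\sum_i\varphi_i(y_i)$, where
\[
\varphi_i(y)=Ky^q+(K+i)(1-y)^q.
\]
So $R$ and $m$ both have order $K^2$. The minimizer $y_i^*$ of $\varphi_i$ satisfies $y_i^*/(1-y_i^*)=(1+i/K)^{p-1}$. Hence $y_{i+1}^*-y_i^*\ge c/K$, and $R\le1+\sum_i\varphi_i(y_i^*)$. Also $\varphi_i''\ge cK$ on $[0,1]$.

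If $\mu$ is supported on $j$ paths, the indices split into at most $j+1$ intervals on which $y_i$ is constant. On an interval with $b$ indices, $\sum(y_i-y_i^*)^2\ge c(b^3-b)/K^2$. Summing and using convexity of $b^3$, we find that every subfamily of size $j$ satisfies
\[
R(\Ga')-R\ge c\left(\frac{K^2}{(j+1)^2}-1\right)-1.
\]
Take $\ep=K^{-2}$. If $\Mod_p(\Ga')\ge(1-\ep)\Mod_p(\Ga)$, the left side is at most $C\ep R\le C$. Therefore $N_\ep\ge cK$. On the other hand, $B(n,m,\ep R)\le CK^{2/q}=o(K)$, because $q>2$.
\end{proof}

\end{document}
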